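# Volterra Series and the Physical Limit to Motion Estimation in Dim Light

Claude

*Autonomous unpublished manuscript*

The optimal estimator of visual motion can be expanded in powers of the photoreceptor signals, and the first term is a correlator. We ask how much can be gained by keeping more terms and choosing their kernels freely. We work in the one-dimensional Gaussian model of Potters and Bialek, with Brownian motion, white receptor noise and a photoreceptor signal-to-noise ratio of at most one. The scene is band-limited, and its spectrum is flat and largest on the top octave. Let $N$ measure the size of the eye, and let the lifetime $\tau$ of the scene become large.

If the spectrum vanishes at least linearly at zero spatial frequency, three light levels emerge, each up to arbitrarily small powers of $\tau$. Correlators fail below a photon flux of $N^{-1/2}$. Volterra estimators of bounded order work down to $N^{-1/2}\tau^{-1/3}$. The optimal estimator works down to $N^{-1/2}\tau^{-1/2}$ and no further. Between the last two levels the motion can be recovered almost perfectly, yet every Volterra estimator explains a vanishing fraction of its variance, even if the order grows as a small power of $\tau$. Among the spectra $\min(1,k^\alpha)$ with $\alpha\ge0$, such a gap between exponents occurs exactly when $\alpha>1/2$.

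## 1 Introduction

Think of a film of a stone wall, shot at night with a shaking camera. Each frame looks like noise, and two successive frames say almost nothing about how the camera moved between them. The wall, however, is the same in thousands of frames. If we knew the motion we could add the frames and see the wall, and if we could see the wall we could read off the motion. The data may be good enough to support this circle of inference without offering a simple way to enter it. This paper shows that the difficulty arises in a standard model of visual motion estimation, and finds the light level at which it begins.

### 1.1 Physical limits and perturbation theory

Potters and Bialek [1] wrote the optimal motion estimator as an expectation value in a field theory. At low signal-to-noise ratio (SNR) they expanded it as a Volterra series, that is, in polynomials of the receptor signals. The leading term is a correlator of the kind proposed by Hassenstein and Reichardt [2]. Having matched the first terms with their noiseless solution, they suggested that the model can be solved in perturbation theory. They also predicted that departures from quadratic behavior set in when the photoreceptor SNR is near one.

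Their expansion holds the eye and the scene fixed while the light is dimmed, and nothing below contradicts it in that limit. It leaves open how close a series of moderate order can come to the physical limit when the eye is large and the scene is long-lived.

### 1.2 Posing the problem

We allow every polynomial of a given degree, with kernels adapted to all parameters of the environment and with access to both past and future. The task is to estimate the displacement over one unit of time. Let $\rho$ be the photon flux in natural units, and write $N\rho^2=\tau^{-\gamma}$ with $\gamma>0$ fixed and $\tau\to\infty$. An estimator *succeeds* if its relative mean-square error tends to zero, and *fails* if it does asymptotically no better than guessing zero.

Take the model of Section 3.1, with photoreceptor SNR at most one and spectrum $S(k)\le k$. A scene confined to one octave is an example. We prove the following.

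| Light level | Correlators | Higher-order Volterra estimators | Optimal estimator |
|---|---|---|---|
| $0<\gamma<2/3$ | fail | succeed at some fixed order | succeeds |
| $2/3<\gamma<1$ | fail | fail up to order $\tau^c$, for some $c(\gamma)>0$ | succeeds |
| $\gamma>1$ | fail | fail | fails |

Higher terms therefore improve on the correlator by a power of $\tau$, but stop a power of $\tau$ short of the physical limit.

### 1.3 Relation to previous work

The Volterra description of motion detectors is due to Poggio and Reichardt [3]. Later work has examined which higher terms are favored by the symmetries of the scene [4], and has constructed optimal local estimators from natural movies [5]. Burak et al. [6] posed the joint inference of an image and its random drift and proposed an approximate decoder. There are statistical limits for aligning many noisy frames [7, 8] and a phase diagram for tracking a target of known appearance [9]. We know of no published bound on the light needed by Volterra motion estimators of arbitrary order.

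The closest mathematical results concern synchronization with several frequencies [10]. Kireeva, Bandeira and Kunisky [11] proved that low-degree polynomial tests cannot beat the single-frequency spectral threshold when the number of frequencies is fixed. Li [12] obtained corresponding evidence of hardness for estimation with a slowly growing number of frequencies. In those models the unknown shifts are independent. Here they form a continuous path whose coarse shape can be learned first, and this is what produces the exponent $2/3$.

Our lower bound starts from the cumulant inequality of Schramm and Wein [13] and uses their observation that disconnected diagrams vanish. Conditioning on hidden variables to simplify such cumulants also appears in [14]. Our estimator combines three known ideas: matrix methods for phase synchronization [15], marching from low to high frequencies [16], and multiplying neighboring Fourier components [17]. The new work lies in the diagram estimates for Brownian paths and in a construction that meets them.

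## 2 Two Simple Examples

We begin with two finite-dimensional problems, one for each side of the argument. For a complex variable, $\operatorname{Var}Z=E|Z-EZ|^2$. The norm of an array is its Euclidean norm, and $\kappa$ denotes a joint cumulant.

### 2.1 Estimation from a random covariance

Suppose we observe $u=s+\xi\in\mathbb C^n$, where $\xi$ is independent standard circular Gaussian noise. We want to estimate a real variable $x$ with $Ex=0$ and $Ex^2<\infty$. Given $x$ and a bounded random matrix $\Gamma$, the signal $s$ is a centered circular Gaussian with covariance $\Gamma$.

**Lemma 1.** *Every real polynomial $f$ of degree at most $d$ in $(u,\bar u)$ satisfies*
$$
E(x-f)^2\ \ge\ Ex^2-\sum_{1\le m\le d/2}4^m\,\|F_m\|^2,
$$
*where $F_m$ is the array $\kappa(x,\Gamma_{i_1j_1},\dots,\Gamma_{i_mj_m})$.*

*Proof.* Theorem 2.2 of [13] concerns a real signal $s$ in independent standard Gaussian noise. It states that every polynomial $f$ of degree at most $d$ obeys
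$$
(E\,xf)^2\le Ef^2\sum_{j\le d}\frac{\|\kappa_j\|^2}{j!},\qquad \kappa_j=\big(\kappa(x,s_{i_1},\dots,s_{i_j})\big).
$$
There $x$ is a function of $s$, but replacing $x$ by $E[x\mid s]$ changes neither side. Hence $E(x-f)^2\ge Ex^2-\sum_{j\le d}\|\kappa_j\|^2/j!$.

Apply this to $(\sqrt2\operatorname{Re}s,\sqrt2\operatorname{Im}s)$. The change to coordinates $(s,\bar s)$ is unitary and preserves $\|\kappa_j\|$. In these coordinates the arrays $\kappa_j/j!$ are the Taylor coefficients of
$$
\frac{E[x\,e^{a\cdot s+b\cdot\bar s}]}{E[e^{a\cdot s+b\cdot\bar s}]}
=\frac{E[x\,e^{a^T\Gamma b}]}{E[e^{a^T\Gamma b}]}.
$$
Odd orders vanish, and $\kappa_{2m}/(2m)!$ is the symmetrization of $F_m/m!$. Symmetrization does not increase the norm, so $\|\kappa_{2m}\|^2/(2m)!\le\binom{2m}{m}\|F_m\|^2\le4^m\|F_m\|^2$. ∎

### 2.2 Phases from noisy matrices

Say that a random array $Y$ has *noise level* $\sigma^2$ if $\operatorname{Var}\sum_i a_iY_i\le\sigma^2\|a\|^2$ for every deterministic $a$. In a tensor product of independent centered arrays the noise levels multiply, because the covariance matrix is the tensor product of the covariance matrices.

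**Lemma 2.** *Let $A_1,\dots,A_m$, with $m\ge2$, be independent $n\times n$ matrices of noise level $\sigma^2$. Suppose $|EA_i(a,b)-z_a\bar z_b|\le\eta$, where $|z_a|=1$. Then $\Pi=n^{1-m}A_1\cdots A_m$ satisfies*
$$
|E\Pi(a,b)-z_a\bar z_b|\le(1+\eta)^m-1,
$$
$$
\operatorname{Var}\Pi(a,b)\le2^m(1+\eta)^{2m}\Big[\max_{1\le j<m}(\sigma^2/n)^j+n(\sigma^2/n)^m\Big].
$$

*Proof.* The entry $\Pi(a,b)$ is an average over $m-1$ interior indices. The phases telescope along each path, which gives the first bound.

Write each $A_i$ as its mean plus noise, and expand. The terms are indexed by the set $J$ of noise factors and are mutually orthogonal. If $v$ interior indices adjoin $J$, the term is a combination of $n^v$ distinct entries of the tensor product of the noises, with coefficients at most $(1+\eta)^mn^{-v}$. Its variance is at most $(1+\eta)^{2m}\sigma^{2|J|}n^{-v}$.

If $J$ contains every factor, then $v=m-1$. Otherwise pick a factor outside $J$, and assign to each member of $J$ its index on the side facing that factor. These indices are distinct and interior, so $v\ge|J|$. ∎

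## 3 Motion Estimation at Finite Order

### 3.1 The model

We use the model of Section 3.4 of [1] on a periodic visual field of length $2\pi N$. The scene contains the spatial frequencies $k=j/N$ with $0<j<2N$, which $4N$ receptors sample without aliasing. The Fourier components of the data are
$$
U_k(t)=\sqrt{\rho S(k)}\;C_k(t)\,e^{ik\theta(t)}+\xi_k(t),\qquad t\in\mathbb R. \tag{1}
$$
The trajectory $\theta$ is a standard two-sided Brownian motion. The contrasts $C_k$ are stationary circular Gaussian processes with covariance $e^{-|t-t'|/\tau}$, and the $\xi_k$ are unit circular white noises. All of these are independent. Given $\theta$, the signal in mode $k$ has covariance
$$
\Gamma_k(t,t')=\rho S(k)\,e^{-|t-t'|/\tau}e^{ik[\theta(t)-\theta(t')]}. \tag{2}
$$

The spectrum $S$ includes the optics. We assume throughout that
$$
\tau\ge3,\qquad 0\le S\le1,\qquad S(k)=1\ \text{ for }1\le k<2.
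$$
The photoreceptor SNR of [1] is $2\rho\tau S(k)$, and it bounds the operator norm of $\Gamma_k$. The light level and the size of the eye enter our bounds through
$$
\lambda=N\rho^2.
$$

We estimate $X=\theta(1)-\theta(0)$, which has variance one. Any other unit interval gives the same problem, since a constant phase can be absorbed into $C_k$.

An estimator *of order $d$* is a real polynomial of degree at most $d$ in finitely many measurements $\int\varphi(t)U_k(t)\,dt$ and their conjugates, with $\varphi\in L^2$ of compact support. Let $\chi_d^2$ be the infimum of the mean-square error over these estimators. Mean-square limits, such as truncated Volterra series, do no better. Let $\chi^2_{\rm opt}$ be the error of $E[X\mid U]$. The letter $K$ denotes positive absolute constants that may change from line to line.

**Theorem 1 (limit of perturbation theory).** *Suppose $N\ge\tau^{1/3}$ and $S(k)\le k^\alpha$ for some $0\le\alpha\le1$. Then, for every $\rho$ and $d$,*
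$$
1-\chi_d^2\ \le\ \tau^{-2/3}\Big[1+\sum_{1\le m\le d/2}\big(Km^6\lambda\,\tau^{(4-2\alpha)/3}\log^2\tau\big)^m\Big].
$$

**Theorem 2 (construction).** *For each $0<\epsilon\le1/2$ there are $d$ and $K_\epsilon$, depending only on $\epsilon$, with the following property. Suppose $2\rho\tau\le1$ and either*

*(a) $\lambda\ge\tau^{-2/3+\epsilon}$, or*

*(b) $\lambda\ge\tau^{-1+\epsilon}$ and $S(k)\ge\sqrt k$ for $k<1$.*

*Then $\chi_d^2\le K_\epsilon\tau^{-\epsilon/7}$.*

**Theorem 3 (physical limit).** *If $2\rho\tau\le1$, then*
$$
1-K\sqrt{\lambda\tau}\ \le\ \chi^2_{\rm opt}\ \le\ \frac{K\log(2+\lambda\tau)}{\sqrt{\lambda\tau}}.
$$

### 3.2 A bound on perturbation theory

We prove Theorem 1. The first step is to tell the observer the coarse shape of the trajectory, so that what remains splits into independent pieces. Set
$$
\ell=\lceil\tau^{2/3}\rceil,\qquad w=\sqrt\ell,\qquad L=\log\tau.
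$$

**Revealing the coarse path.** Condition on the values of $\theta$ at all multiples of $\ell$. Then $\theta$ is a known piecewise linear function plus a process $\beta$, made of independent Brownian bridges on the blocks $[a\ell,(a+1)\ell]$, $a\in\mathbb Z$.

For $0\le j<\ell$, let $X_j$ and $x_j$ be the increments of $\theta$ and $\beta$ over $[j,j+1]$. Their difference is known, and $Ex_j^2=1-1/\ell$.

Express a given estimator in terms of finitely many orthonormal measurements, and apply Lemma 1 conditionally. By Bessel's inequality, $\|F_m\|$ is at most the norm of the cumulant of the full kernels (2). The known part of $\theta$ contributes only a phase to this cumulant. Every $X_j$ has the same best error $\chi_d^2$, so averaging over $j$ gives
$$
1-\chi_d^2\le\frac1\ell\Big[1+\sum_{1\le m\le d/2}(4\lambda)^mI_m\Big], \tag{3}
$$
where
$$
I_m=\frac1{N^m}\sum_{k_1,\dots,k_m}\int\sum_{j=0}^{\ell-1}\big|\kappa(x_j,e^{iV_1},\dots,e^{iV_m})\big|^2\prod_{i=1}^m S(k_i)^2e^{-2|t_i-t_i'|/\tau}dt_i\,dt_i'
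$$
and $V_i=k_i[\beta(t_i)-\beta(t_i')]$.

**From cumulants to diagrams.** Draw edge $i$ between the blocks $a_i,a_i'$ that contain $t_i,t_i'$. Loops and repeated edges are allowed. The vertices are the blocks so reached, together with block $0$. If this graph is disconnected, the arguments of the cumulant split into two independent families and the cumulant vanishes.

For a connected graph we expand the cumulant in moments. The expansion runs over partitions $\mathcal P$ of $\{0,\dots,m\}$, where $0$ stands for $x_j$. Its coefficients are $\pm(|\mathcal P|-1)!$, and their absolute values sum to at most $c_m=(m+1)^{m+1}$.

For a part $B$, put $V_B=\sum_{i\in B\setminus\{0\}}V_i$ and $\sigma_B^2=\operatorname{Var}V_B$. A part without $0$ has squared moment $e^{-\sigma_B^2}$. For the part containing $0$, Gaussian integration by parts gives
$$
\sum_j|E\,x_je^{iV_B}|^2=\sum_j\operatorname{Cov}(X_j,V_B)^2\,e^{-\sigma_B^2}\le\sigma_B^2e^{-\sigma_B^2}\le e^{-\sigma_B^2/2}.
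$$
Here we used that $\beta$ is independent of the coarse path and that the $X_j$ are orthonormal. By Cauchy–Schwarz,
$$
\sum_j|\kappa|^2\le c_m\sum_{\mathcal P}(|\mathcal P|-1)!\prod_{B\in\mathcal P}e^{-\sigma_B^2/2}. \tag{4}
$$

**One block.** Each factor in (4) splits over blocks. Within a block, the spatial frequencies that meet must nearly cancel. To express this, define
$$
y(c)=(w^{-2}+c^2)^{-1/2},\qquad \phi(q)=\frac1w\int y(c)\,y(c-q)\,dc.
$$

**Lemma 3.** *For $r\ge1$ and real $p_1,\dots,p_r$ with sum $q$,*
$$
\prod_i|p_i|^\alpha\int_{[0,\ell]^r}e^{-\frac12\operatorname{Var}\sum_i p_i\beta(t_i)}\,dt\ \le\ r!\,(Kw^{2-\alpha})^r\phi(q). \tag{5}
$$
*Moreover $\phi\le\pi$, and for every real $q$,*
$$
\frac1N\sum_k\phi(q\pm k)\le\frac{KL^2}{w}. \tag{6}
$$

*Proof.* Consider one of the $r!$ orderings, labeled so that $t_1<\dots<t_r$. Let $u_0,\dots,u_r$ be the gaps into which these times cut $[0,\ell]$. Put $Q_j=p_1+\dots+p_j$, so that $Q_0=0$ and $Q_r=q$, and put $\bar Q=\ell^{-1}\sum_jQ_ju_j$. The variance in (5) is $\sum_j(Q_j-\bar Q)^2u_j$. Completing the square shows that the integrand equals
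$$
\frac w{\sqrt{2\pi}}\int dc\,\exp\Big[-\sum_j\nu_ju_j\Big],\qquad \nu_j=\tfrac12(Q_j-c)^2.
$$

Fix $c$ and let $\nu_{j_*}$ be the smallest rate. Since $\sum_ju_j=\ell$,
$$
\sum_j\nu_ju_j\ge\tfrac12\nu_{j_*}\ell+\tfrac12\sum_{j\ne j_*}\nu_ju_j.
$$
Integrate over the gaps other than $u_{j_*}$, and use $e^{-\nu\ell/2}\le\ell^{-1}\min(\ell,2/\nu)$. The time integral of the exponential is at most
$$
\frac1\ell\prod_{j=0}^r\min(\ell,2/\nu_j)\le\frac{5^{r+1}}{w^2}\prod_{j=0}^ry_j^2
=\frac{5^{r+1}}{w^2}\,y_0y_r\prod_{i=1}^ry_{i-1}y_i,
$$
where $y_j=y(Q_j-c)$.

Now $|p_i|\le y_{i-1}^{-1}+y_i^{-1}$, so $|p_i|y_{i-1}y_i\le2w$. Also $y_{i-1}y_i\le w^2$. Together these give $|p_i|^\alpha y_{i-1}y_i\le2w^{2-\alpha}$. Integrating $y_0y_r$ over $c$ proves (5).

Cauchy–Schwarz gives $\phi\le w^{-1}\int y^2=\pi$. For (6), symmetry lets us restrict to $|c|\le|c-q|$ at the cost of a factor two. There $|c-q|\ge\max(|c|,|q|/2)$, so
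$$
w\phi(q)\le2y(q/2)\int_{|c|\le2}y+2\int_{|c|>2}y^2\le K[Ly(q)+1].
$$
Finally, $y$ is even and unimodal, so $N^{-1}\sum_ky(q\pm k)\le w/N+\int_{-1}^1y\le KL$. ∎

**Summing the diagrams.** Fix a connected assignment of blocks with $v$ vertices, and a partition $\mathcal P$. Since $\ell/\tau\ge1/w$,
$$
e^{-2|t_i-t_i'|/\tau}\le e^2e^{-2|a_i-a_i'|/w}. \tag{7}
$$
Set these factors aside. The remaining sums and integrals factor over the parts of $\mathcal P$.

Take a part $B$ with $n_B$ edges. Edge $i$ carries the frequencies $k_i$ and $-k_i$ at its two ends, and $S(k_i)^2\le k_i^{2\alpha}$. By (5), the weighted time integrals are at most
$$
(2n_B)!\,(Kw^{4-2\alpha})^{n_B}\prod_a\phi(q_a).
$$
The product is over the blocks touched by these edges, and $q_a$ is the total frequency they bring to block $a$.

Choose a spanning forest for the edges of $B$, with $r_B$ edges, and a root in each tree. Bound $\phi$ by $\pi$ at the roots. The frequency of a forest edge next to a root now appears in just one remaining factor. Summing over it by (6) replaces that factor by $KL^2/w$, whatever the other frequencies are. Continue outward from the roots. Each frequency outside the forest costs at most $N^{-1}\sum_k1\le2$. The normalized frequency sums therefore give at most $(KL^2)^{n_B}w^{-r_B}$.

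The union of the forests connects the whole graph, so $\sum_Br_B\ge v-1$. The product over all parts is thus at most
$$
(2m)!\,(KL^2w^{4-2\alpha})^m\,w^{-(v-1)}. \tag{8}
$$

It remains to sum over block positions. There are at most $(2m+1)!$ patterns of coincidence among $0,a_1,a_1',\dots,a_m,a_m'$. For each connected pattern, keep the decay in (7) only along a spanning tree rooted at block $0$. The sum over positions is then at most
$$
e^{2m}\Big(\sum_{a\in\mathbb Z}e^{-2|a|/w}\Big)^{v-1}\le e^{2m}(2w)^{v-1}.
$$
This cancels the last factor of (8), which is the reason for choosing $\ell\approx\tau^{2/3}$. Collecting the bounds,
$$
I_m\le c_m^2\,(2m)!\,(2m+1)!\,(KL^2w^{4-2\alpha})^m\le(Km^6L^2w^{4-2\alpha})^m.
$$
Substitution in (3) proves Theorem 1. ∎

### 3.3 An estimator that meets the bound

We now prove Theorem 2. A rough count, not used in the proof, shows the plan. Products of neighboring frequencies create a weak signal at low frequency, of strength $\lambda^2$. This locates the trajectory to an accuracy $w\sim1/(\lambda^2\tau)$. One can then add the original signals coherently over a band of width $1/w$, and Lemma 2 recovers their phases if $\lambda\tau/w\gg1$. The combined condition is $\lambda^3\tau^2\gg1$.

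**Conventions.** Constants in this subsection may depend on $\epsilon$, and we may assume that $\tau$ is large. Put
$$
\delta=\tau^{-\epsilon/8},\qquad h=1/\lceil\delta^{-2}\rceil,\qquad M=2\lceil\tau\rceil.
$$
Times $s,t$ run over $\{0,h,\dots,(n_0-1)h\}$, where $n_0$ is a power of two and $\tau/2<n_0h\le\tau$. Frequencies $p,q$ run over multiples of $1/M$.

Write $V\prec a$ if $\|V\|_{L^r}\le K_{r,\eta,\epsilon}\tau^\eta a$ for every $r<\infty$ and $\eta>0$, uniformly in all indices and model parameters. This relation respects averages and products. By taking $r$ large, it also respects maxima over $\tau^{O(1)}$ indices.

A real polynomial $F$ of degree $d$ in Gaussian variables obeys $\|F\|_r\le(r-1)^{d/2}\|F\|_2$ for $r\ge2$ [18]. Thus a polynomial of bounded degree in conditionally Gaussian variables, with conditional variance $\prec a^2$, differs from its conditional mean by $\prec a$.

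We use two kinds of arrays, whose entries are polynomials of bounded degree in the data.

- A *table of strength $\Lambda$* on a frequency interval is an array $Y_q(s,t)$ with
$$
E[Y_q(s,t)\mid\theta]-e^{iq[\theta(s)-\theta(t)]}\prec\delta,
$$
whose noise level given $\theta$, as an array in $(q,s,t)$, is $\prec M/(\Lambda h^2)$.
- A *phase estimate* at $q$ is an array with $Z_q(s,t)-e^{iq[\theta(s)-\theta(t)]}\prec\delta$.

The constant $1$ is a phase estimate at every $0\le q\le P_0=\delta\tau^{-1/2}$.

**Tables from the data.** In both cases of the theorem, $N=\lambda/\rho^2\ge4\lambda\tau^2\ge\tau^{1+\epsilon}$. We can therefore split the modes into any fixed number of groups, each with of order $N/M$ modes in every cell $[q,q+1/M)$. Different groups are independent given $\theta$. Each table below uses fresh groups.

Put $u_k(s)=\int_s^{s+h}U_k(t)\,dt$, and let $Y_q(s,t)$ be the average of
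$$
\frac{e^{|s-t|/\tau}}{\rho S(k)h^2}\Big[u_k(s)\overline{u_k(t)}-h\,\mathbf 1_{s=t}\Big]
$$
over one group's modes in the cell at $q$. By (2), its conditional mean differs from the required phase by $\prec\sqrt h+\sqrt\tau/M\prec\delta$.

Given $\theta$, the vector $u_k$ is circular Gaussian, with covariance $\Sigma$ of operator norm at most $2h$. Hence $\operatorname{Var}(u_k^*Au_k)=\operatorname{tr}(A\Sigma A^*\Sigma)\le4h^2\|A\|^2$ for every matrix $A$. It follows that on cells where $S\ge S_0$ we have a table of strength $\lambda S_0^2$.

**Tables at difference frequencies.** Let $Y,Y'$ be conditionally independent tables of strength $\lambda_0\le1$ on $[1,2)$. For $0\le q\le1/2$, set
$$
\tilde Y_q(s,t)=\frac2M\sum_{1\le p<3/2}Y_{p+q}(s,t)\overline{Y'_p(s,t)}. \tag{9}
$$
This is a table of strength $\lambda_0^2\delta^4$. Its conditional mean is correct by independence. For the noise, expand $\sum a_q(s,t)\tilde Y_q(s,t)$ into means and fluctuations.

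In a term with one fluctuation, each entry at $(s,t)$ has coefficient $\prec M^{-1}\sum_q|a_q(s,t)|$. There are at most $M$ such entries, so the squared norm of the coefficients is $\prec\|a\|^2$. In the term with two fluctuations, that squared norm is $2\|a\|^2/M$. The random factors in these bounds do not depend on $a$. The noise level is therefore
$$
\prec\frac M{\lambda_0h^2}+\frac1M\Big(\frac M{\lambda_0h^2}\Big)^2\prec\frac M{\lambda_0^2\delta^4h^2}.
$$

**Moving up in frequency.**

**Lemma 4.** *Let $P>0$, $P_0\le q\le2$ and $m=\lceil2+4/\epsilon\rceil$. Suppose we have phase estimates on $[0,P]$, and $m$ tables of strength $\Lambda$ on $[q,q+P]$ built from fresh, disjoint groups. If*
$$
q^2\le\Lambda P\tau\delta^4, \tag{10}
$$
*then we can form a phase estimate at $q$.*

*Proof.* Group the times into $n$ consecutive bins of equal length $H\asymp\delta^2/q^2$. This is possible because $\delta^2/4\le\delta^2/q^2\le\tau$. Then $n\asymp\tau/H$. For each table and each pair of bins $a,b$, form
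$$
A(a,b)=\operatorname*{average}_{s\in a,\ t\in b,\ 0\le p\le P}\ Y_{q+p}(s,t)\overline{Z_p(s,t)}.
$$

Condition on $\theta$ and on the modes used by the $Z_p$. The $m$ matrices are then independent. Let $z_a$ be the value of $e^{iq\theta}$ at the start of bin $a$. Since $q\sqrt H\asymp\delta$, the conditional mean of $A(a,b)$ differs from $z_a\bar z_b$ by $\prec\delta$.

Each entry of $A$ averages at least $(H/h)^2PM$ entries of the table, with multipliers $\prec1$. Different entries use disjoint parts of the table. Thus $A$ has noise level $\sigma^2\prec1/(\Lambda PH^2)$, and (10) gives
$$
\frac{\sigma^2}n\prec\frac1{\Lambda PH\tau}\asymp\frac{q^2}{\Lambda P\tau\delta^2}\le\delta^2.
$$

Apply Lemma 2. The conditional bias of $\Pi(a,b)$ is $\prec\delta$. Its conditional variance is $\prec\delta^2+n\delta^{2m}\prec\delta^2$, since $n\le2\tau\delta^{-2}$. The Gaussian moment bound now gives $\Pi(a,b)-z_a\bar z_b\prec\delta$. Set $Z_q(s,t)=\Pi(a,b)$ for $s\in a$ and $t\in b$. ∎

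The same groups can serve for many values of $q$ at once, since we never need independence between phase estimates.

**Case (a).** Take $\lambda_0=\tau^{-2/3}\delta^{-8}\le\min(1,\lambda)$. For the tables (9), condition (10) reads $q^2\le P\tau^{-1/3}\delta^{-8}$. This holds for $q\le P/\delta$ whenever $P\le\tau^{-1/3}$. Starting from $P_0$, we obtain phase estimates on $[0,\tau^{-1/3}]$ in $O(1/\epsilon)$ rounds.

Now use the original tables on $[1,2)$, with $P=\tau^{-1/3}$. Condition (10) becomes $q^2\le\delta^{-4}$. It holds at $q=1$ and at $q=1+p_*$, where $p_*\asymp\delta^{1/3}$ is a grid frequency. The product $Z_{1+p_*}\overline{Z_1}$ is a phase estimate at $p_*$.

**Case (b).** For $q\le1$ the original tables have strength $\lambda q$ on $[q,2)$. Since $\lambda\tau\ge\delta^{-8}$, condition (10) holds for $q\le P/\delta$. We reach $p_*$ directly in $O(1/\epsilon)$ rounds.

**Reading out the displacement.** In either case let $f=p_*^{-1}\operatorname{Im}Z_{p_*}(1,0)$. Its degree depends only on $\epsilon$, and
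$$
f-X\prec p_*^2+\delta/p_*\asymp\delta^{2/3}.
$$
Since $\delta^{4/3}=\tau^{-\epsilon/6}$, we obtain $E(f-X)^2\le K_\epsilon\tau^{-\epsilon/7}$. This proves Theorem 2. ∎

## 4 Characterization of the Optimal Estimator

It remains to prove Theorem 3. We use the standard properties of entropy and mutual information found in [19].

### 4.1 Distinguishing two trajectories

Let $p_\theta$ be the density of the data on a bounded time window, relative to pure noise. Write $D(\theta\|\theta')$ for the relative entropy of two such laws, and put $\mathcal B(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}$.

The covariances are $1+\Gamma$ and $1+\Gamma'$, with $\Gamma,\Gamma'$ of trace class and $0\le\Gamma,\Gamma'\le1$. Their relative eigenvalues $\mu_j$ lie in $[1/2,2]$, and
$$
D=\sum_j(\mu_j-1-\log\mu_j),\qquad \mathcal B=\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}}.
$$
Both are within constant factors of $\sum_j(\mu_j-1)^2$, and hence of the squared Hilbert–Schmidt norm of $\Gamma-\Gamma'$. With $g=\theta-\theta'$, equation (2) gives
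$$
D\le K\lambda\iint e^{-2|s-t|/\tau}\min\{1,[g(s)-g(t)]^2\}\,ds\,dt, \tag{11}
$$
$$
\mathcal B\ge\frac\lambda K\iint e^{-2|s-t|/\tau}\,\psi\big(g(s)-g(t)\big)\,ds\,dt, \tag{12}
$$
where $\psi(x)=N^{-1}\sum_{1\le k<2}|e^{ikx}-1|^2$.

The function $\psi$ is even and satisfies $\psi(x+x')\le2\psi(x)+2\psi(x')$. For $N\ge2$ we also have
$$
\psi(x)\ge K^{-1}\min(1,x^2)\qquad\text{for }|x|\le\pi N. \tag{13}
$$
To see this, put $z=N^{-1}\sum_{1\le k<2}e^{ikx}$, so that $\psi\ge1-|z|^2$. For $|x|\le\pi$, average the inequality $1-\cos[(k-k')x]\ge2(k-k')^2x^2/\pi^2$ over $k,k'$. For $\pi\le|x|\le\pi N$, the geometric sum gives $|z|\le[N\sin(\pi/2N)]^{-1}\le2^{-1/2}$.

### 4.2 Below the physical limit

We may assume $\lambda\tau<1$. Put $\ell=(\lambda\tau)^{-1/2}$ and reveal $\theta$ outside $(0,\ell)$. Conditionally, $X$ is Gaussian with variance $1-1/\ell$.

Let $\theta'$ be the revealed path with the gap filled linearly. The conditional information $I$ between $X$ and the data is at most the conditional mean of $D(\theta\|\theta')$. By (11), this is at most $K\lambda\tau\ell$ for every window. The Gaussian rate-distortion bound then gives an error of at least
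$$
(1-1/\ell)e^{-2I}\ge1-K\sqrt{\lambda\tau}.
$$
Martingale convergence extends the bound to observations on the whole line.

### 4.3 Above the physical limit

We may assume $\lambda\tau\ge1$, so that $N\ge4\lambda\tau^2\ge2$. Keep only the data on $[0,\tau]$, and put $\eta=(\lambda\tau)^{-1/2}$.

Sample $\theta$ at intervals $\eta$ and round the samples to multiples of $\sqrt\eta$. Call the resulting step function $\tilde\theta$. In units of $\sqrt\eta$ its increments are integers of bounded second moment, so each has bounded entropy. Also $E[\theta(t)-\tilde\theta(t)]^2\le K\eta$. By (11),
$$
I(\theta;U)\le H(\tilde\theta)+E\,D(\theta\|\tilde\theta)\le K(\tau/\eta+\lambda\tau^2\eta)\le K\lambda\tau^2\eta. \tag{14}
$$

Let $\theta'$ be an independent draw from the posterior. We use an information inequality of the kind developed in [20], which here has a short proof. Let $p$ be the marginal density of the data, and put $r=p_\theta/p$ and $r'=p_{\theta'}/p$. Relative to two independent trajectories and pure noise, the triple $(\theta,\theta',U)$ has density $p_\theta p_{\theta'}/p$. Therefore $E[e^{\mathcal B}/\sqrt{rr'}]=1$, and Jensen's inequality gives
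$$
E\,\mathcal B(\theta,\theta')\le\tfrac12E\log r+\tfrac12E\log r'=I(\theta;U).
$$

By (12) and (14), the average of $E\psi(g(s)-g(t))$ over $[0,\tau]^2$ is at most $K\eta$. Compare both $g(s+1)$ and $g(s)$ with $g(t)$, and average over $s$ and $t$. We find an $s\in[0,\tau-1]$ for which $G=g(s+1)-g(s)$ has $E\psi(G)\le K\eta$.

Each of the two increments whose difference is $G$ is standard normal, so $E[G^2;|G|>a]\le Ke^{-a^2/16}$. Take $a^2=8\log(2+\lambda\tau)$. Since $\lambda\tau\le N$, we have $1\le a\le\pi N$, and (13) gives
$$
EG^2\le Ka^2\eta+Ke^{-a^2/16}\le K\eta\log(2+\lambda\tau).
$$
Given the data, the two increments are independent and identically distributed. Hence $\frac12EG^2$ is the optimal error for the increment at $s$ using this window, and it is at least $\chi^2_{\rm opt}$. This proves Theorem 3. ∎

## 5 Consequences for Theory and Experiment

Throughout this section $2\rho\tau\le1$, $\lambda=\tau^{-\gamma}$ with $\gamma>0$ fixed, and $\tau\to\infty$. By Theorem 3, the optimal estimator succeeds for $\gamma<1$ and every estimator fails for $\gamma>1$. For $\gamma<1$ we have $N\ge4\lambda\tau^2\ge\tau$, so the size condition in Theorem 1 holds.

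### 5.1 Beyond correlation

Suppose $S(k)\le k$. Theorem 1 with $\alpha=1$ shows that a fixed order $d\ge2$ fails whenever
$$
\gamma>\frac23\Big(1-\frac2d\Big).
$$
In particular, correlators fail for every $\gamma>0$. Theorem 2(a) supplies a successful fixed order for each $\gamma<2/3$, and the inequality shows that this order must diverge as $\gamma$ approaches $2/3$.

For $2/3<\gamma<1$, take any $c<(\gamma-2/3)/6$. For large $\tau$, all orders $d\le\tau^c$ satisfy $1-\chi_d^2\le2\tau^{-2/3}$. This completes the table of Section 1.2.

For a concrete case take $N=\tau^2$ and $\rho=\tau^{-17/12}$, with $\tau$ an integer, so that $\gamma=5/6$. The photoreceptor SNR tends to zero. The optimal estimator has mean square $1-\chi^2_{\rm opt}\to1$, while its projection on the estimators of order $d$ has mean square $1-\chi_d^2\to0$. It is therefore asymptotically orthogonal to every Volterra estimator of fixed order. A low photoreceptor SNR does not by itself make the optimal estimator quadratic.

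### 5.2 The role of coarse structure

Consider the spectra $S(k)=\min(1,k^\alpha)$ with $\alpha\ge0$. They all have the physical limit $\gamma=1$. For $\alpha\le1/2$, Theorem 2(b) gives a successful fixed order at every $\gamma<1$. For $\alpha>1/2$, Theorem 1 shows that every fixed order fails on the nonempty interval
$$
\max\Big\{\frac23,\ \frac{4-2\alpha}3\Big\}<\gamma<1.
$$
Thus the exponents differ exactly when $\alpha>1/2$.

This suggests comparing the light needed to follow a jittering band-pass texture with and without added coarse structure. The addition leaves the threshold of an ideal observer unchanged up to constants. For the best Volterra estimators it lowers the threshold flux by a factor $\tau^{1/6}$, up to arbitrarily small powers of $\tau$.

Natural scenes are rich in coarse structure, so the difficult scenes here should be regarded as laboratory stimuli. Our results are asymptotic, and we have not determined whether the effect is large at the parameters of a real eye.

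### 5.3 Summary

In the model (1), with photoreceptor SNR at most one and $S(k)\le k$, higher Volterra terms improve on the correlator down to a flux of $N^{-1/2}\tau^{-1/3}$, and this exponent is sharp. The physical limit lies lower, at $N^{-1/2}\tau^{-1/2}$. For power-law spectra with $1/2<\alpha<1$ we have proved a gap but have not found its exact exponent. The lower bound concerns polynomial order, and it remains open whether a fast algorithm of another kind can work inside the gap.
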